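# When Features Are Correlated: Treewidth and the Size of Black-Box Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to explain a prediction is to list a few features that nearly determine it. Blanc, Lange and Tan (2021) proved that such explanations can be found efficiently from black-box queries whenever short exact ones exist on average. Their theorem assumes independent uniform bits, and they left the removal of this assumption as their main open problem. We determine which dependence graphs allow it to be removed. For every graphical model of treewidth $w$, however strong its correlations, we find explanations of size $(w+1)\cdot\mathrm{poly}(k)$ at fixed accuracy, where $k$ is the average certificate complexity. This size does not depend on the number of features. Conversely, every algorithm making polynomially many queries can be forced to output $wk$ features, up to polylogarithmic factors, even if it knows the distribution. Finally, every graph of large treewidth $w$ carries an Ising model that forces size $w^{\Omega(1)}$ while $k$ is polylogarithmic. Hence a class of graphs admits explanations of size $\mathrm{poly}(k,\log n)$ from polynomially many queries exactly when its treewidth is polylogarithmic.

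## 1 Introduction

When a model flags a patient or rejects an application, the person affected may ask which facts were enough to produce the decision. A sufficient explanation, or anchor, answers with a small set of features such that almost everyone who shares them receives the same prediction (Ribeiro et al., 2018).

Finding the smallest such set is intractable (Wäldchen et al., 2021). However, Blanc et al. (2021) obtained a strong positive result. If a model has exact certificates of average size $k$, then black-box queries suffice to find precise explanations of size $\mathrm{poly}(k)$ for most instances.

Their analysis takes the features to be independent uniform bits. Yet successive lab measurements and neighboring pixels are strongly dependent, and this dependence changes both which instances are typical and which explanations are precise. Blanc et al. identify their feature and distributional assumptions as the main limitation of their work, and state their belief that these are not inherently necessary. We therefore ask: *under which dependencies among features does the existence of short explanations let us find them?*

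**Contributions.** We answer this question in terms of the dependence graph.

1. We extend the guarantee to every distribution of treewidth $w$, at the price of a factor $w+1$ in size. We assume no mixing condition and no bound on the marginals (Section 4).
2. We show that this factor is necessary up to logarithms. In particular, the guarantee is false for arbitrary distributions (Section 5.1).
3. We prove a lower bound on every graph of large treewidth, which yields a characterization for all graph classes (Section 5.2).

Both lower bounds are unconditional. They show that correlations can hide short explanations from an auditor who knows the population exactly and may query the model anywhere.

## 2 Related Work

**Finding Explanations.** The closest work is Blanc et al. (2021). It combines a theorem of Smyth (2002) with implicit learning of decision trees, and gives size $O(k^6)$ at fixed accuracy under the uniform distribution. Exact certificates are valid under every distribution. They can be found efficiently for monotone models (Blanc et al., 2022; Gupta and Manoj, 2022), or from a circuit with an NP oracle (Blanc et al., 2023). Those guarantees depend on the largest certificate over the whole cube, including inputs that never occur. Slack et al. (2020) showed empirically that a model's behavior on such inputs can mislead particular explainers.

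**Decision Trees and Influence.** Our upper bound uses three known ideas:

- Opposite certificates intersect, which yields shallow decision trees (Tardos, 1989).
- Shallow trees on product spaces have influential variables (O'Donnell et al., 2005).
- Total influence measures the progress of a greedy tree, as in Blanc et al. (2023).

We apply these ideas to the nodes of a tree decomposition, and give a separate argument that removes the dependence on the dimension.

**Link to Codes and Graphical Models.** Our lower bound uses the low-degree test of Rubinfeld and Sudan (1996), in the manner of relaxed local decoding (Ben-Sasson et al., 2006). Chandrasekaran et al. (2008) used grid minors to show that inference is hard on graphs of large treewidth, under complexity assumptions. We transfer our bound between graphs in the same way. Our obstruction is different, since it persists when inference is free.

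## 3 Background: Explanations under a Data Distribution

Let $f:\{0,1\}^n\to\{0,1\}$ be a model and let $\mu$ be a distribution on $\{0,1\}^n$. We write $\mu(\cdot\mid x_S)$ for $\mu$ conditioned on agreeing with $x$ on $S$.

**Definition 3.1 (Error).** The error of $S\subseteq[n]$ as an explanation at $x$ is
$$\mathrm{err}(x,S)=\Pr_{y\sim\mu(\cdot\mid x_S)}[f(y)\ne f(x)].$$

**Definition 3.2 (Average Certificate Complexity).** A certificate for $x$ is a set $T$ such that $f(y)=f(x)$ for all $y\in\{0,1\}^n$ with $y_T=x_T$. Fix a smallest certificate $T(x)$ for each $x$, and let $C_\mu(f)=\mathbb E_{x\sim\mu}|T(x)|$.

For uniform $\mu$, these are the definitions of Blanc et al. (2021). An *explainer* receives $x\sim\mu$, a bound $k\ge\max\{1,C_\mu(f)\}$, and query access to $f$. It outputs a set $S$. Probabilities are over $x$ and the explainer's coins.

**Definition 3.3 (Dependence Graph).** The distribution $\mu$ *factorizes over* a graph $G$ on $[n]$ if it is proportional to a product of nonnegative functions, each depending on one clique of $G$. An *Ising model* on $G$ has only positive factors on vertices and edges.

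A tree decomposition of $G$ assigns a bag $B_v\subseteq[n]$ to each node $v$ of a tree. Every edge lies in a bag, and the bags containing any given vertex form a nonempty subtree. The width is the largest bag size minus one. The treewidth of $G$ is the smallest possible width.

## 4 Explaining Predictions under Small Treewidth

We give the explainer a tree decomposition and a sampler for the conditionals $\mu(\cdot\mid x_S)$. Given the factors of $\mu$, the junction tree algorithm implements this sampler in time $2^{O(w)}\mathrm{poly}(n)$.

**Theorem 4.1.** *Let $\mu$ factorize over a graph with a given tree decomposition of width $w$. For all $\varepsilon,\delta\in(0,1)$, there is an explainer that runs in time $\mathrm{poly}(n,k,1/\varepsilon,1/\delta)$, counting each query and each sample as one step. With probability at least $1-\delta$, its output satisfies $\mathrm{err}(x,S)\le\varepsilon$ and*
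$$|S|=O\left((w+1)\cdot\min\left\{\Big(\frac{k\log n}{\varepsilon\delta}\Big)^{3},\ \Big(\frac{k}{\varepsilon\delta}\Big)^{15}\right\}\right).$$
*It queries $f$ only on the support of $\mu$.*

The proof is in Appendix A.

**Example 1.** Suppose that every feature is recorded twice. Resampling one feature given all the others never changes the input, so every feature has zero conditional influence. Yet the treewidth can be one. An explainer that stays on the support must move several features together.

**Choosing Features.** We balance the decomposition and generate $\mu$ from the root down, with independent randomness at each node. The influence of a node is the probability that redrawing its randomness changes the prediction. This one operation may change every feature below the node. The explainer repeatedly picks the most influential node, and fixes its bag and its ancestors' bags to their values in $x$.

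**Removing the Dimension.** The greedy procedure pays for the height of the tree, which is $O(\log n)$. This matters only when $n$ is exponentially large in $k/(\varepsilon\delta)$. In that regime, we show that a few bags from a short, computable list already explain most instances, and we search the list exhaustively.

## 5 Limits of Explanation under Dependence

In this section, the explainer knows $\mu$, has unlimited computation, and may query any point of $\{0,1\}^n$. Proofs are in Appendix B.

### 5.1 The Factor $w$ Is Necessary

**Theorem 5.1.** *There is a constant $c>0$ such that the following holds for all large $w$, all $w\le Q\le2^{w/8}$ and all $1\le j\le Q/10$. There are a distribution $\mu$ on $j\,w^{2+o(1)}$ features, factorizing over a graph of treewidth $w$, and a bound $k=O(j\log^6w\log^2Q)$ with the following property. For every $Q$-query explainer, some $f$ with $C_\mu(f)\le k$ satisfies*
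$$\Pr\Big[\,|S|\le \frac{c\,j\,w}{\log w}\ \text{ and }\ \mathrm{err}(x,S)\le\frac14\,\Big]\le\frac1{10}.$$

For polynomial $Q$, the forced size is $wk/\mathrm{polylog}(n)$. With $j=1$, exact certificates of polylogarithmic size exist, but the explainer must output $n^{1/2-o(1)}$ features.

**Hiding the Certificate.** The features form the table of a low-degree polynomial, and the prediction is a random function of a few secret entries. A model that simply read those entries would expose them to bit flips. Ours reads them directly only when some secret consistency checks pass, and otherwise decodes the whole table first. The checks provide a short exact certificate for every real instance. To an explainer, however, the model looks like a random function of the entire polynomial.

### 5.2 Every Graph of Large Treewidth Is Hard

**Theorem 5.2.** *There is a constant $c>0$ such that the following holds for every graph $G$ of sufficiently large treewidth $w$ and all $w\le Q\le2^{w^c}$. There are an Ising model $\mu$ on $G$ and a bound $k=O(\log^6w\log^2Q)$ with the following property. For every $Q$-query explainer, some $f$ with $C_\mu(f)\le k$ satisfies*
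$$\Pr\big[\,|S|\le w^c\ \text{ and }\ \mathrm{err}(x,S)\le1/4\,\big]\le1/10.$$

Call a class of graphs *explainable* if there is an explainer that makes $\mathrm{poly}(n,k)$ queries and achieves size $\mathrm{poly}(k,\log n)$ at $\varepsilon=\delta=1/4$. It is given $\mu$, and must succeed for every model and every $\mu$ that factorizes over a graph in the class.

**Corollary 5.3.** *A class of graphs is explainable if and only if its $n$-vertex members have treewidth at most $\mathrm{polylog}(n)$.*

## 6 Case Studies: Standard Feature Models

**Insight: Long records do not require long explanations.** Markov chains and tree-structured distributions have treewidth one, so they retain the dimension-free guarantee known for uniform bits. A first-order Markov record with $b$ binary measurements per visit has treewidth less than $2b$. Its explanations have size $b\cdot\mathrm{poly}(k)$ at fixed accuracy, however many visits it contains.

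**Insight: Sparse dependence is not enough.** The square pixel grid is planar and has maximum degree four, but its treewidth is $\sqrt n$. For polylogarithmic $k$, the size that polynomial-query explainers can guarantee on it lies between $n^{\Omega(1)}$ and $\sqrt n\,\mathrm{polylog}(n)$.

## Concluding Remarks

Treewidth determines which dependence graphs allow short explanations to be found from black-box queries. In the worst case, it multiplies their size linearly, up to logarithmic factors.

**Limitations & Future Work.** We do not determine the optimal powers of $k$, $1/\varepsilon$ and $1/\delta$. On an arbitrary graph, our lower bound is polynomial in $w$ and not linear. Our hard Ising models have strong interactions, so weak dependence on graphs of large treewidth remains a separate question. Theorem 4.1 also requires every variable in the graph to be an observed feature.

## References

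- E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.
- G. Blanc, J. Lange, L.-Y. Tan. Provably efficient, succinct, and precise explanations. *NeurIPS*, 2021.
- G. Blanc, C. Koch, J. Lange, L.-Y. Tan. The query complexity of certification. *STOC*, 2022.
- G. Blanc, C. Koch, J. Lange, C. Strassle, L.-Y. Tan. Certification with an NP oracle. *ITCS*, 2023.
- H. Bodlaender, T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.*, 1998.
- V. Chandrasekaran, N. Srebro, P. Harsha. Complexity of inference in graphical models. *UAI*, 2008.
- C. Chekuri, J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *J. ACM*, 2016.
- M. Gupta, N. S. Manoj. An optimal algorithm for certifying monotone functions. arXiv:2204.01224, 2022.
- W. F. McColl. Planar crossovers. *IEEE Trans. Computers*, 1981.
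- R. O'Donnell, M. Saks, O. Schramm, R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.
- M. T. Ribeiro, S. Singh, C. Guestrin. Anchors: High-precision model-agnostic explanations. *AAAI*, 2018.
- N. Robertson, P. Seymour, R. Thomas. Quickly excluding a planar graph. *J. Combin. Theory B*, 1994.
- R. Rubinfeld, M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.*, 1996.
- D. Slack, S. Hilgard, E. Jia, S. Singh, H. Lakkaraju. Fooling LIME and SHAP. *AIES*, 2020.
- C. Smyth. Reimer's inequality and Tardos' conjecture. *STOC*, 2002.
- G. Tardos. Query complexity, or why is it difficult to separate $NP^A\cap coNP^A$ from $P^A$ by random oracles $A$? *Combinatorica*, 1989.
- S. Wäldchen, J. Macdonald, S. Hauch, G. Kutyniok. The computational complexity of understanding binary classifier decisions. *JAIR*, 2021.

## A Proof for Theorem 4.1

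For a distribution $\nu$, let $q(\nu)$ be the probability that two independent samples receive different labels. Since $q(\nu)=2\nu(f=0)\nu(f=1)$ is concave in $\nu$, further conditioning cannot increase its expectation.

Suppose that a procedure with independent coins adaptively reads a set $J$ of features of $x\sim\nu$. Given its coins and the answers, $x$ has law $\nu(\cdot\mid x_J)$. For $\nu=\mu$, this gives
$$\mathbb E\,\mathrm{err}(x,J)=\mathbb E\,q\big(\mu(\cdot\mid x_J)\big).\tag{1}$$

### A.1 Shallow Trees Exist under Every Distribution

**Lemma A.1.** *Let $\nu$ be any distribution, $\kappa=C_\nu(f)$, and $L\ge1$ an integer. Some randomized decision tree reads a set $J$ with $\mathbb E|J|\le L\kappa$ and $\mathbb E\,q(\nu(\cdot\mid x_J))\le\kappa/L$. Moreover, $q(\nu)\le\kappa$.*

*Proof.* Start with $J_0=\emptyset$. In round $t$, draw $y^t\sim\nu(\cdot\mid x_{J_{t-1}})$ with fresh coins, and let $J_t=J_{t-1}\cup T(y^t)$. Each $y^t$ has marginal law $\nu$, so $\mathbb E|J_t|\le t\kappa$.

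If $f(y^t)\ne f(x)$, then $T(x)\cap T(y^t)$ contains a coordinate on which $x$ and $y^t$ differ. Otherwise, one input would match both certificates. This coordinate lies outside $J_{t-1}$ and inside $J_t$. Hence there are at most $|T(x)|$ such rounds, and
$$\sum_{t=0}^{L-1}\mathbb E\,q\big(\nu(\cdot\mid x_{J_t})\big)\le\kappa.$$
Take $J=J_t$ for the index $t$ with the smallest term. The term $t=0$ gives $q(\nu)\le\kappa$. ∎

This tree uses the unknown certificates, so it appears only in the analysis.

### A.2 Generating the Features from Independent Tables

A width-$w$ decomposition can be converted in polynomial time into a rooted one whose bags have size at most $W=3w+3$ and whose root paths have at most $h=O(\log n)$ nodes (Bodlaender and Hagerup, 1998). We use this decomposition. The *home* of a feature is the highest node whose bag contains it.

Give each node $v$ a random table $\omega_v$. For every possible value of the parent's bag, the table holds an independent sample of $x_{B_v}$ conditioned on that value. The root table holds one unconditional sample. Following the tables from the root down produces an input $X(\omega)$.

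Since $\mu$ factorizes over the graph, the features introduced below a tree edge are independent of all other features given the parent's bag. Thus $X(\omega)\sim\mu$. Each feature depends only on the tables on the path from the root to its home. Table entries can be drawn when first needed, so $X(\omega)$ is computable in polynomial time.

Let $R$ be a set of nodes closed under taking ancestors, and let $B(R)$ be the union of its bags. Fixing these bags to their values in $x$, and using fresh tables elsewhere, generates $\nu=\mu(\cdot\mid x_{B(R)})$. For $v\notin R$, let $\mathrm{Inf}_v(\nu)$ be the probability that redrawing $\omega_v$ in this process changes $F(\omega)=f(X(\omega))$.

Redrawing $\omega_v$ can change $F$ only if $v$ lies on the path to the home of a feature in $T(X(\omega))$. Therefore
$$\sum_v\mathrm{Inf}_v(\mu)\le hk.\tag{2}$$

**Lemma A.2.** *For $\nu$ as above, let $\kappa=C_\nu(f)$ and $M=\max_{v\notin R}\mathrm{Inf}_v(\nu)$, with $M=0$ if no node remains. Then $q(\nu)^2\le6h\kappa^2M$.*

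*Proof.* Assume $q=q(\nu)>0$. Run the tree of Lemma A.1 on $X(\omega)$, answering each query by reading the tables on the corresponding path outside $R$. Let $v_1,\dots,v_s$ be the distinct tables read, in order. Then $\mathbb Es\le hL\kappa$.

We use the hybrid argument of O'Donnell et al. (2005). Let $\omega'$ be an independent copy of $\omega$. Let $\zeta^t$ equal $\omega$ on $v_{t+1},\dots,v_s$ and $\omega'$ elsewhere, so that $\zeta^s=\omega'$.

Condition on the coins and the first $t-1$ tables read. These determine whether $s\ge t$ and, if so, determine $v_t$. The unread tables are fresh, and each one is selected before its value is seen. Hence $\zeta^{t-1}$ has the original product law, and $\zeta^t$ is obtained from it by independently redrawing table $v_t$. Summing over $t$ gives
$$\Pr[F(\zeta^0)\ne F(\omega')]\le M\,\mathbb Es\le hL\kappa M.$$

Given the coins and all the tables read, $\omega$ and $\zeta^0$ are independent and identically distributed. This conditioning refines the leaf of the tree, so $\Pr[F(\omega)\ne F(\zeta^0)]\le\kappa/L$. Thus
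$$q\le\kappa/L+hL\kappa M.$$
Take $L=\lceil2\kappa/q\rceil$, which is at most $3\kappa/q$ because $q\le\kappa$. This yields $q/2\le3h\kappa^2M/q$. ∎

### A.3 The Greedy Explainer

Set
$$\gamma=\varepsilon\delta,\qquad N=\lceil12h^2k^3/\gamma^3\rceil,\qquad\eta=\gamma^3/(12hk^2).$$
Start with $R_0=\emptyset$, and write $\nu_t=\mu(\cdot\mid x_{B(R_t)})$. For $t=0,\dots,N-1$, as long as some node remains:

1. Estimate $\mathrm{Inf}_v(\nu_t)$ for every $v\notin R_t$, using $O(\eta^{-2}\log n)$ fresh samples each.
2. Let $v_t$ have the largest estimate. Form $R_{t+1}$ by adding $v_t$ and its ancestors to $R_t$.

If no node remains, set $R_{t+1}=R_t$. Output $S=B(R_N)$, which has size at most $NhW=O(Wh^3k^3/\gamma^3)$.

Let $q_t,\kappa_t,M_t$ be the quantities of Lemma A.2 for $\nu_t$. By Hoeffding's inequality, the chosen node has expected influence at least $M_t-\eta$ given the past.

Let $I_t=\sum_{v\notin R_t}\mathrm{Inf}_v(\nu_t)$. A table outside $R_{t+1}$ does not affect the bags in $R_{t+1}$. So, for $v\notin R_{t+1}$, the average of $\mathrm{Inf}_v(\nu_{t+1})$ over the newly read values is $\mathrm{Inf}_v(\nu_t)$. Hence $\mathbb EI_{t+1}\le\mathbb EI_t-\mathbb EM_t+\eta$, and (2) gives
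$$\sum_{t<N}\mathbb EM_t\le hk+N\eta.$$

We have $\mathbb E\kappa_t=C_\mu(f)\le k$. Lemma A.2 gives $q_t\le q_t^{2/3}\le(6hM_t)^{1/3}\kappa_t^{2/3}$. By Hölder's inequality, $(\mathbb Eq_t)^3\le6hk^2\,\mathbb EM_t$. Since $\mathbb Eq_t$ is nonincreasing,
$$(\mathbb Eq_N)^3\le6hk^2\Big(\frac{hk}{N}+\eta\Big)\le\gamma^3.$$
By (1) and Markov's inequality, $\Pr[\mathrm{err}(x,S)>\varepsilon]\le\delta$.

### A.4 Removing the Dependence on $n$

Set $\beta=\gamma/36$, $L=\lceil k/\beta\rceil$ and $D=\lceil Lk/\beta\rceil=O(k^2/\gamma^2)$.

If $\log_2n<D^2$, use the greedy explainer. Then $h=O(D^2)$, so its output satisfies both size bounds in the theorem. Assume from now on that $\log_2n\ge D^2$. We will output at most $DW$ features, which also satisfies both bounds.

**A reference tree.** Take the tree of Lemma A.1 for $\mu$, and label each leaf by the value of $f$ on a conditional sample. Its error is at most $\beta$. Truncating it at depth $D$ adds at most $\beta$, by Markov's inequality. Fixing the coins gives a deterministic tree $g$ of depth at most $D$ with $\Pr_\mu[g\ne f]\le2\beta$. It involves fewer than $2^D$ features, so $g(X(\omega))$ depends on a set $V_g$ of at most $h2^D$ tables.

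**A list of bags.** Let $\tau=\beta/(h2^D)$. Estimate every $\mathrm{Inf}_v(\mu)$ within $\tau/3$, with total failure probability $\delta/3$. Let $U$ consist of the root, the nodes with estimate at least $2\tau/3$, and their ancestors. The set $U$ is independent of $x$.

When the estimates are accurate, $U$ contains every node of influence at least $\tau$. By (2), it also satisfies $|U|\le1+3h^2k/\tau$. We abort if this bound fails. Fix a set $U$ obtained from accurate estimates.

**A few of these bags suffice.** Write $x=X(\omega)$. Obtain $x'$ by replacing all tables outside $U$ by fresh ones. Obtain $x''$ by making the same replacement only on $V_g\setminus U$.

Replacing tables one at a time shows that $\Pr[f(x)\ne f(x'')]\le|V_g|\tau\le\beta$. Also, $x''\sim\mu$ and $g(x'')=g(x')$. Hence
$$\Pr[f(x)\ne g(x')]\le3\beta.$$

Consider a feature $i$, and let $v$ be the deepest node of $U$ on the path to its home. Then $x'_i$ is determined by $x_{B_v}$ and the fresh tables. Thus, with the fresh tables as coins, we can compute $g(x')$ by adaptively reading at most $D$ bags of $U$ from $x$. Let $S^*$ be their union.

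Given the coins and the answers, $g(x')$ is fixed, and $x$ has the same law as $y\sim\mu(\cdot\mid x_{S^*})$. Therefore $\mathbb E\,\mathrm{err}(x,S^*)\le6\beta$. With probability at least $1-12\beta/\varepsilon=1-\delta/3$, some union of at most $D$ bags of $U$ thus has error at most $\varepsilon/2$.

**Search.** Estimate the error of every such union within $\varepsilon/4$, with total failure probability $\delta/3$. Output one with estimate at most $3\varepsilon/4$. With probability at least $1-\delta$, one exists and has error at most $\varepsilon$.

The number of unions is at most $(|U|+1)^D=2^{O(D^2+D\log h)}$. This is polynomial in $n$, because $D\le\sqrt{\log_2n}$ and $h=O(\log n)$. The same holds for $1/\tau$. ∎

## B Proofs of the Lower Bounds

### B.1 The Code and Its Checks

For large $m$, let $r$ be the smallest integer with $r^r\ge m$. Set $d=r^2$, and choose a prime $p\in[4d,8d]$. Then $r=O(\log m/\log\log m)$ and $p^r=m^{2+o(1)}$.

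Fix $m$ monomials in $r$ variables with all individual degrees below $r$. A message $u\in\{0,1\}^m$ specifies the polynomial $c_u:\mathbb F_p^r\to\mathbb F_p$ with these coefficients. Its total degree is at most $d$. Distinct polynomials of degree at most $d$ agree on at most a fraction $d/p\le1/4$ of the points.

We store each value of $c_u$ in $\ell=\lceil\log_2p\rceil$ *code bits*. An arbitrary assignment to the code bits is read, modulo $p$, as a table $z:\mathbb F_p^r\to\mathbb F_p$. Let $\hat z$ be a nearest polynomial of degree at most $d$, with ties broken by a fixed rule.

We say that $z$ *passes the check* $(a,b)\in\mathbb F_p^r\times\mathbb F_p^r$ if
$$\sum_{i=0}^{d+1}(-1)^i\binom{d+1}{i}z(a+ib)=0.$$

**Fact B.1 (Rubinfeld and Sudan, 1996).** *Polynomials of degree at most $d$ pass every check. If $z$ fails a fraction $\rho<1/(2(d+2)^2)$ of the checks, then it differs from $\hat z$ on at most a fraction $2\rho$ of the points.*

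### B.2 A Model with Hidden Certificates

**Proposition B.2.** *Let $m$ be large and $m\le Q\le2^{m/8}$. Let $\mu$ be the law of $\Phi(u)$ for uniform $u\in\{0,1\}^m$, where the features $\Phi_i(u)$ include the code bits of $c_u$. Suppose that there are at most $N$ distinct functions among the $\Phi_i$, and set $s=m/(4\log_2(2N+1))$.*

*There is a random model $f$ with $|T(x)|=O(\log^6m\log^2Q)$ throughout the support of $\mu$, such that every $Q$-query explainer satisfies*
$$\Pr\big[\,|S|\le s\ \text{ and }\ \mathrm{err}(x,S)\notin[1/3,2/3]\,\big]\le1/Q.$$
*The probability includes the choice of $f$.*

*Proof.* **Construction.** Let $t=\lceil4\log_2Q\rceil$. Draw the following *secret*, with all choices independent and uniform:

- points $a_1,\dots,a_t\in\mathbb F_p^r$;
- $4(d+2)^2t$ *global* checks;
- for each $a_i$, $t$ directions $b$, giving *local* checks $(a_i,b)$.

Independently, draw a uniformly random function $\psi:\mathbb F_p^t\to\{0,1\}$. On an input with table $z$, define
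$$f=\begin{cases}\psi(z(a_1),\dots,z(a_t))&\text{if $z$ passes all secret checks,}\\ \psi(\hat z(a_1),\dots,\hat z(a_t))&\text{otherwise.}\end{cases}$$

Every input in the support passes all checks. The bits read by the secret checks include those at $a_1,\dots,a_t$, so they form a certificate. Its size is at most
$$\ell(d+2)\big(4(d+2)^2t+t^2\big)=O(\log^6m\log^2Q).$$

**A fixed query rarely exposes the checks.** We claim that, for every fixed $z$,
$$\Pr\big[z\text{ passes all secret checks and }z(a_i)\ne\hat z(a_i)\text{ for some }i\big]\le t2^{-t}.\tag{3}$$

If $z$ fails more than a fraction $1/(4(d+2)^2)$ of all checks, it passes the global ones with probability at most $e^{-t}$.

Otherwise, by Fact B.1, $z$ and $\hat z$ differ on at most a fraction $1/(2(d+2)^2)$ of the points. Suppose that they differ at $a_i$. Since $\hat z$ passes $(a_i,b)$, the table $z$ can pass it only if they also differ at one of $a_i+b,\dots,a_i+(d+1)b$. Each of these points is uniform, so this has probability at most $1/2$. All $t$ local checks at $a_i$ therefore pass with probability at most $2^{-t}$. A union bound over $i$ proves (3).

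**Comparison with a random model.** Let $f_0=\psi_0(\hat z)$, where $\psi_0$ assigns independent fair bits to all polynomials of degree at most $d$. Consider any procedure making at most $3Q$ queries, and fix its input and coins.

Fix an answer sequence that is possible under $f_0$. It determines the queries. If these decode to $e$ distinct polynomials, the sequence has probability $2^{-e}$ under $f_0$.

Call the secret *good* for this sequence if no query triggers the event in (3), and the $e$ polynomials have distinct value vectors at $(a_1,\dots,a_t)$. The secret fails to be good with probability at most
$$\xi=3Qt2^{-t}+9Q^24^{-t}=O(Q^{-2}).$$
Given a good secret, the sequence also has probability $2^{-e}$ under $f$. Thus every sequence is at least $1-\xi$ times as likely under $f$ as under $f_0$. The two transcripts are therefore within $\xi$ in total variation.

**Small explanations leave many messages.** Fixing at most $s$ features defines a set of messages, and there are at most $(2N+1)^s=2^{m/4}$ such sets. Those with fewer than $2^{m/2}$ elements together cover at most $2^{3m/4}$ messages. So, except with probability $2^{-m/4}\le Q^{-2}$ over $x$, every $S$ of size at most $s$ leaves at least $2^{m/2}$ messages consistent with $x_S$.

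**Testing the output.** After the explainer outputs $S$, query $x$ and $Q$ independent samples from $\mu(\cdot\mid x_S)$. This makes at most $3Q$ queries in total. Let $\mathcal E$ be the event that $|S|\le s$ and that the fraction of samples labeled differently from $x$ lies outside $[5/12,7/12]$.

Consider $f_0$ first. When at least $2^{m/2}$ messages remain, some sample repeats an earlier decoded polynomial with probability at most $3Q^22^{-m/2}\le3Q^{-2}$. Without a repeat, the sample labels are fresh fair bits. By Hoeffding's inequality,
$$\Pr_{f_0}[\mathcal E]\le4Q^{-2}+2e^{-Q/72}.$$

Now consider $f$. If $|S|\le s$ and $\mathrm{err}(x,S)\notin[1/3,2/3]$, then $\mathcal E$ fails with probability at most $e^{-Q/72}$. The probability in the proposition is therefore at most $\xi+4Q^{-2}+3e^{-Q/72}$. This is at most $1/Q$ for large $Q$. ∎

### B.3 Proof for Theorem 5.1

Take $m=w$. One block of features consists of the message bits and the code bits. Make the message bits a clique, and join each code bit to all of them. The block distribution factorizes over this graph, whose treewidth is $w$. In Proposition B.2, we have $N=w^{2+o(1)}$ and hence $s=\Omega(w/\log w)$.

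Take $j$ independent blocks, with independent models $f_1,\dots,f_j$ from the proposition. Let $f=f_1\oplus\dots\oplus f_j$. The union of the block certificates gives $C_\mu(f)=O(j\log^6w\log^2Q)$.

Let $S_i$ be the part of the output in block $i$. By simulating the other blocks, we may view $S_i$ as the output of a $Q$-query explainer for $f_i$. So, with probability at least $1-j/Q\ge9/10$, every block with $|S_i|\le s$ has error in $[1/3,2/3]$.

If $|S|\le js$, there is at least one such block. The blocks remain independent under $\mu(\cdot\mid x_S)$, and an exclusive-or of independent bits is at least as balanced as each of them. Hence $\mathrm{err}(x,S)\ge1/3$. Averaging over $f$ gives the required fixed model. ∎

### B.4 Proof for Theorem 5.2

We use the following consequence of the polynomial grid-minor theorem and the embedding of planar graphs in grids.

**Fact B.3 (Chekuri and Chuzhoy, 2016; Robertson et al., 1994).** *There is a constant $c_0>0$ such that every graph of sufficiently large treewidth $w$ contains every planar graph with at most $w^{c_0}$ vertices as a minor.*

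**A planar energy function.** The code bits are computed from $u$ by a circuit of size $\mathrm{poly}(m)$. Use NAND gates with one outgoing wire each, and copy nodes for fan-out. Draw the circuit in the plane, and replace each crossing by the planar crossover made of three exclusive-ors, each made of four NAND gates (McColl, 1981). The size remains polynomial.

Insert a copy node on each wire entering a gate. A gate has degree three, so its two input copies can be joined by an edge while preserving planarity. Call the resulting graph $H$.

For each wire entering a copy node, charge energy $1$ if its endpoints differ. For a gate with input copies $a,b$ and value $o$, charge
$$ab-2(a+b)(1-o)+3(1-o).$$
This equals $0$ when $o=1-ab$, and is at least $1$ otherwise. The total energy is a sum of terms on the vertices and edges of $H$. Its minimizers are the correct evaluations of the circuit, one for each message.

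**Transfer to $G$.** Choose $m=\lfloor w^{c_1}\rfloor$, with $c_1>0$ small enough that Fact B.3 makes $H$ a minor of $G$. Each vertex of $H$ then corresponds to a connected set in $G$, and these sets are disjoint.

Place each energy term on a corresponding vertex or edge of $G$. Within each connected set, penalize disagreement along every edge by more than the sum of the maximum absolute values of the original terms. Charge $x_v$ for every unused vertex $v$.

The minimizers are again in bijection with the messages. On them, every feature equals a circuit wire or the constant zero. So the uniform distribution $\mu_\infty$ on the minimizers satisfies the hypotheses of Proposition B.2, with $N=\mathrm{poly}(m)$ and one vertex designated for each code bit. For $c=c_1/2$ and large $w$, we have $s\ge w^c$ and $m\le Q\le2^{m/8}$.

**Finite temperature.** The Ising models proportional to $e^{-\lambda\cdot\mathrm{energy}}$ converge to $\mu_\infty$ as $\lambda\to\infty$. So do their conditionals on any event of positive $\mu_\infty$-probability. Choose one such model $\mu$ satisfying both of the following:

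- It is within $\min\{1/n,1/100\}$ of $\mu_\infty$ in total variation.
- For every minimizer $x$ and every $S$, the two conditionals given $x_S$ are within $1/20$.

Then $C_\mu(f)\le C_{\mu_\infty}(f)+1$. At a minimizer, error at most $1/4$ under $\mu$ implies error below $1/3$ under $\mu_\infty$. Proposition B.2 therefore bounds the success probability by $1/Q+1/100\le1/10$. Averaging over $f$ completes the proof. ∎

### B.5 Proof for Corollary 5.3

Polylogarithmic treewidth suffices by Theorem 4.1.

Conversely, suppose that a class is explainable. For some constant $A\ge1$, its explainer makes at most $n^A$ queries whenever $k\le n$, and achieves size $(k\log n)^A$. Take a member of large treewidth $w$.

If $n^A>2^{w^c}$, then $w$ is already polylogarithmic in $n$. Otherwise, apply Theorem 5.2 with $Q=n^A$, so that $k=O(\log^8n)$. The explainer succeeds with probability $3/4>1/10$, which forces $w^c<(k\log n)^A$. Hence $w$ is polylogarithmic in this case too. ∎
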